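\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{\sigma_{\xi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{The signal term in differentially private trace regression: optimal rates for every number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

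\begin{abstract}
We determine how signal strength affects differentially private trace regression when the data are distributed. Suppose that $n$ Gaussian measurements of a rank-$r$ matrix in $\RR^{d_1\times d_2}$ are held by sites with $m$ records each, that the matrix lies within distance $R$ of a good initialization, and that the sites interact in $K$ public rounds. Let $p=r(d_1\vee d_2)$ and $m\le p/2$. Up to a factor $K\log(2K)$, the sample size needed for Frobenius error $\alpha$ is
\[
\frac{p^2}{m\eps^2}\Big\{\Big(\frac{\sx}{\alpha}\Big)^2+\Big(\frac{R}{\alpha}\Big)^{2/K}\Big\}.
\]
The lower bound allows arbitrary mechanisms and reuse of records, and it does not vanish with the noise level $\sx$. It includes locally private linear regression as a special case. The proof is a score attack in which the Fisher information of a record is replaced by that of the current posterior. The upper bound holds under pure privacy. If the measurement matrices are public, one round suffices and the dependence on $R/\alpha$ becomes nearly logarithmic. In linear regression the same happens once $m\ge p$, whereas the power $2/K$ persists for every $m\le p-6$.
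\end{abstract}

\section{Introduction}

The error of least squares is proportional to the noise level and does not depend on the size of the signal. Private estimators often behave differently. For low-rank trace regression, \citet{zha} reports a cost of privacy of order $(\sx+\sigma_r)\,r(d_1+d_2)/(n\eps)$, where $\sigma_r$ is the smallest nonzero singular value, and a lower bound that contains $\sx$ alone. That paper attributes the extra term to the protection of the measurement matrices. It asks whether the score attack or the private Fano lemma can be extended to produce it.

For an unrestricted trusted curator, such a lower bound should not be expected. In linear regression the signal term can be removed by repeatedly re-estimating the scale of the residuals \citep{vtj}, or by stabilizing the least squares solution of the pooled data \citep{brown}. The first method uses many rounds, and the second uses many records at once. We show that the signal term is unavoidable when both resources are limited, and we find its order. We also show that in this setting it is indeed caused by protecting the measurement matrices.

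\paragraph{Trace regression model} We observe independent records $z_i=(X_i,y_i)$ with
\begin{equation}\label{eq:model}
y_i=\ip{X_i}{M}+\xi_i,\qquad i=1,\dots,n.
\end{equation}
Here $X_i\in\RR^{d_1\times d_2}$ has independent $\calN(0,1)$ entries, and $\xi_i\sim\calN(0,\sx^2)$ is independent of $X_i$, with $\sx>0$. We take $d_1\ge d_2\ge r$ and put $p=rd_1$. Given a matrix $M_0$ of rank at most $r$, the parameter set is
\[
\MM=\{M:\ \operatorname{rank}(M)\le r,\ \|M-M_0\|_F\le R\}.
\]
The quantities $M_0$, $R$ and $\sx$ are known. An estimator is \emph{$\alpha$-accurate} if $\PP_M(\|\widehat M-M\|_F\le\alpha)\ge2/3$ for all $M\in\MM$. Only our upper bounds need the following condition.

\begin{assum}\label{as:chart}
Either $r=d_2$, or $\sigma_r(M_0)\ge 2R$.
\end{assum}

The first case is ordinary linear regression in dimension $p$, with any $R$. The second is the ball around an initialization in which Riemannian methods operate. If $R=\sigma_r(M_0)/2$, then $R\le\sigma_r(M)\le 3R$ on $\MM$, so $R$ plays the role of $\sigma_r$.

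\paragraph{Private protocols} There are $N$ sites. Site $j$ holds a set $Z_j$ of $m$ records, and $n=Nm$. A \emph{$K$-round protocol} starts from public coins $T_0$. In round $k$, each site $j$ publishes a message $T_{kj}$ whose law depends on $Z_j$ and on the earlier transcript $T_{\le k-1}$. Messages of the same round are conditionally independent. The estimator is a function of $T_{\le K}$.

The protocol is \emph{$(\eps,\delta)$-DP} if
\[
\PP(T_{\le K}\in\mathcal Q\mid Z)\le e^{\eps}\,\PP(T_{\le K}\in\mathcal Q\mid Z')+\delta
\]
for all events $\mathcal Q$ and all data sets $Z,Z'$ that differ in one record. Only the whole transcript is constrained. A site may speak in every round, and no budget is assigned to individual rounds. For $m=1$ this is fully interactive local privacy. A protocol is \emph{one-pass} if the sites are divided in advance into $K$ groups and group $k$ speaks only in round $k$.

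For the lower bound we assume that messages have jointly measurable densities with respect to measures that do not depend on the data. This holds, for example, for finite strings of any length.

\paragraph{Notations} Throughout, $0<\eps\le1$, and $c,C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\calP_F$ for the orthogonal projection onto $F$. For a random vector, $\|Y\|_2=(\EE\|Y\|^2)^{1/2}$. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure.

\subsection{Main results}

Let $m\le p/2$ and $\rho=p/(\eps\sqrt{nm})$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for each fixed $K$, the minimax error is of order
\begin{equation}\label{eq:rate}
\min\big\{R,\ \sx\,\rho+R\,\rho^{K}\big\}.
\end{equation}
There are no logarithmic losses, and the rate is the same for $\delta=0$ and for polynomially small $\delta$. With one round and $R\asymp\sigma_r$, the second expression in \eqref{eq:rate} is $(\sx+\sigma_r)\rho$, which has the form found by \citet{zha}. Each further round multiplies the signal term by $\rho$, and no protocol reduces it faster. In particular, when $\rho\le1$, accuracy $\alpha\le R/30$ requires at least $\log(R/\alpha)/\log(C/\rho)$ rounds. This holds although the design is isotropic and the noise may be arbitrarily small.

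Two further results identify the source of the signal term. Under the weak privacy of \citet{zha}, which leaves the $X_i$ unprotected, one round suffices with a sample size nearly logarithmic in $R/\alpha$ (Theorem~\ref{thm:weak}). In linear regression the same is true under full privacy when $m\ge p$ (Theorem~\ref{thm:large}). Since Theorem~\ref{thm:lower} applies whenever $m\le p-6$, this locates the critical site size to within six records.

\subsection{Motivations and related works}

The noise term in \eqref{eq:rate} is well understood. Lower bounds of this type follow from private data processing inequalities \citep{djw}, Fisher information bounds \citep{barnes,ccv}, and the score attack \citep{cwz}. The closest result is that of \citet{caili}, who prove a van Trees inequality for fully interactive federated protocols under concentrated privacy and apply it to linear regression. We also decompose the Fisher information of the transcript over the sites. These methods bound the information in a message by a multiple of the information in a record, which is $\sx^{-2}$ in each direction. The resulting bounds are the same for all $K$ and vanish as $\sx\to0$.

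Interaction is known to matter in other locally private problems. \citet{stu} prove round lower bounds for convex optimization through neighborhood-based oracles. \citet{df} prove lower bounds for all one-round protocols in classification and convex optimization. \citet{jmr} separate $K$ from $K+1$ sequential rounds using pointer chasing. \citet{acc} study interaction when the features of a regression are split between servers. To our knowledge, the trade-off between rounds and signal strength in linear regression was not known, even for $m=1$.

Noiseless Gaussian regression has also been studied under memory constraints \citep{ssv,openai}. The latter work bounds the mutual information in each message and obtains a sample size logarithmic in the precision. Adding up such bounds cannot give a power of $R/\alpha$, because accuracy $\alpha$ takes only about $p\log(R/\alpha)$ nats. We control the multiplicative growth of Fisher information instead.

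Our main tool, Lemma~\ref{lem:avg}, is a weighted relative of the velocity averaging lemma of \citet{glps}, and its proof borrows their idea of solving a transport identity in Fourier space. The ingredients of the protocols are credited where they are used. We do not rely on any theorem of \citet{zha}.

\subsection{Organization}

Section~\ref{sec:attack} develops the score attack, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:upper} gives the matching protocol. Section~\ref{sec:disc} treats weak privacy and large sites. All proofs are in Appendices~\ref{app:lower} to~\ref{app:weak}.

\section{Score attack with a signal term}\label{sec:attack}

\subsection{An averaging inequality}

Let $h$ be a bounded function of a noiseless record $(x,\ip{x}{\theta})$. For fixed $x$, it can vary arbitrarily fast in $\theta$, but only in the direction $x$. After averaging over $x$, fast variation survives only on a small set of $\theta$. The next lemma makes this quantitative.

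\begin{lem}[Averaging inequality]\label{lem:avg}
Let $x\sim\calN(0,I_p)$. Let $h:\RR^p\times\RR\to[-b,b]$ be measurable, and continuously differentiable in its second argument with bounded derivative $h'$. Put
\[
G(\theta)=\nabla_\theta\,\EE\, h(x,\ip{x}{\theta})=\EE\big[h'(x,\ip{x}{\theta})\,x\big].
\]
For every subspace $F\subset\RR^p$ of dimension $\nu\ge6$ and every compactly supported Lipschitz function $\phi$ on $\RR^p$,
\[
\|\phi\, G\|_{L^2}\le\frac{3b}{\nu-5}\,\|\calP_F\nabla\phi\|_{L^2}.
\]
\end{lem}

The bound does not involve the size of $h'$. We apply it with $\phi^2$ equal to a posterior density. The factor $1/\nu$ gives the correct dependence on the dimension. The freedom to choose $F$ lets us discard the directions that a site has already measured.

\subsection{Growth of the posterior Fisher information}\label{sec:growth}

Choose $V_0\in\RR^{d_2\times r}$ with orthonormal columns and $M_0=M_0V_0V_0^\top$. The matrices $M=M_0+\Theta V_0^\top$ with $\|\Theta\|_F\le R$ belong to $\MM$. Write $\theta=\operatorname{vec}(\Theta)\in\RR^p$ and $x=\operatorname{vec}(XV_0)\sim\calN(0,I_p)$. Then
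\[
y-\ip{X}{M_0}=\ip{x}{\theta}+\xi,
\]
and the score of a record is $S(z)=\xi x/\sx^2$.

Let $\theta$ have the prior $\mu$ with independent coordinates of density $t\mapsto B^{-1}\cos^2(\pi t/(2B))$ on $[-B,B]$, where $B=R/\sqrt p$. Define
\[
J_k=\EE\big\|\nabla_\theta\log\mu(\theta\mid T_{\le k})\big\|^2,\qquad\text{so that}\qquad J_0=\pi^2p^2/R^2 .
\]
One may think of $p/\sqrt{J_k}$ as the radius of the posterior after $k$ rounds. Put $p_m=p-m-5$, and assume that
\begin{equation}\label{eq:delta}
0\le\delta\le\frac{\eps^2}{p}\min\Big\{1,\frac{\sx^2}{R^2}\Big\}.
\end{equation}

\begin{lem}[Growth of Fisher information]\label{lem:growth}
Suppose that $1\le m\le p-6$ and that \eqref{eq:delta} holds. For every $(\eps,\delta)$-DP protocol and every $k\ge1$,
\begin{equation}\label{eq:growth}
J_k\le J_0+16\,nm\eps^2\min\Big\{\frac1{\sx^2},\ \frac{J_{k-1}}{p_m^2}\Big\}.
\end{equation}
For a one-pass protocol that uses $n_k$ records in round $k$, we also have $J_k\le(1+16\,n_km\eps^2/p_m^2)J_{k-1}$.
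\end{lem}

The first entry of the minimum is the usual score attack. The second says that the uncertainty left by the earlier rounds acts as observation noise of comparable size, whatever the sites choose to send.

\section{Minimax lower bounds}\label{sec:lower}

An $\alpha$-accurate estimator forces $J_K\ge cp^2/\alpha^2$. Iterating \eqref{eq:growth} therefore gives the following theorem, proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Suppose that $1\le m\le p-6$, that $\alpha\le R/30$, and that \eqref{eq:delta} holds. Every $\alpha$-accurate $(\eps,\delta)$-DP protocol with $K$ rounds satisfies
\begin{equation}\label{eq:lower}
n\ge\frac{c}{m\eps^2}\Big\{p^2\,\frac{\sx^2}{\alpha^2}+(p-m-5)^2\Big(\frac R\alpha\Big)^{2/K}\Big\}.
\end{equation}
For one-pass protocols with $K\le\log(R/\alpha)$, the second term can be multiplied by $K$.
\end{thm}

\begin{remark}[The condition on $\delta$]
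Condition \eqref{eq:delta} always holds for $\delta=0$. In general it cannot be relaxed by more than a constant factor. Take linear regression with $m=K=1$ and $\alpha=\sx$, and publish each record, finely rounded, with probability $\delta$. Least squares is then $\alpha$-accurate with $n=Cp/\delta$. This is less than the right side of \eqref{eq:lower} once $\delta$ is a large multiple of $\eps^2\sx^2/(pR^2)$.
\end{remark}

\begin{remark}[Other designs]\label{rem:design}
Let $p\ge20$ and $m\le p/2$. Theorem~\ref{thm:lower} remains true for independent designs, not necessarily Gaussian or identically distributed, such that
\[
\EE\ip{X_i}{A}^8\le C_0\|A\|_F^8\qquad\text{and}\qquad \EE\|\calP_F X_i\|_F^{-8}\le C_0\,p^{-4}
\]
for all matrices $A$ and all subspaces $F$ of dimension at least $p/2-1$. The constant $c$ then depends on $C_0$. This covers the Gaussian designs with well-conditioned covariances $\Lambda_i$ in \citet{zha}. See the end of Appendix~\ref{app:growth}.
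\end{remark}

\section{Upper bounds with differential privacy}\label{sec:upper}

Under Assumption~\ref{as:chart}, the set $\MM$ has a Lipschitz chart. If $r=d_2$, let $\TT=\RR^{d_1\times d_2}$ and $\Psi(H)=M_0+H$. Otherwise let $\TT$ be the tangent space at $M_0$ to the rank-$r$ matrices, and let $\Psi$ be the orthographic retraction \citep{am}. In the singular bases of $M_0$,
\[
M_0=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\quad
H=\begin{pmatrix}A_1&A_2\\A_3&0\end{pmatrix}\in\TT,\quad
\Psi(H)=\begin{pmatrix}\Sigma+A_1&A_2\\A_3&A_3(\Sigma+A_1)^{-1}A_2\end{pmatrix}.
\]
Let $\mathbb B$ be the ball of radius $R$ in $\TT$. We identify $\TT\times\RR$ with $\RR^D$, where $p<D\le2p+1$.

\begin{lem}\label{lem:chart}
The map $\Psi$ is $2$-Lipschitz on $\mathbb B$, and $\calP_\TT(\Psi(H)-M_0)=H$. Every $M\in\MM$ equals $\Psi(\calP_\TT(M-M_0))$.
\end{lem}

In each round, the sites take the signs of their residuals after adding a Gaussian dither. As in \citet{ksw}, the dither is treated as an extra covariate with a known coefficient, which fixes the scale. Updating the thresholds to obtain geometric convergence follows \citet{baraniuk}.

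A site must then report the sum of $m$ unit vectors $v_1,\dots,v_m\in\RR^D$. To do this under pure privacy, it uses the following exponential mechanism \citep{mt}. Let $\psi$ be clipping to $[-25,25]$. The site draws $Y\in\RR^D$ from the density proportional to
\begin{equation}\label{eq:mech}
u\mapsto\exp\Big(-\frac{\|u\|^2}{2}+\frac{\eps}{100}\sum_{i=1}^m\psi(\ip{u}{v_i})\Big).
\end{equation}

For a target accuracy $\alpha\le R$, set $\gamma=\frac12(\alpha/R)^{1/K}$ and define
\begin{equation}\label{eq:schedule}
\gamma_k=\gamma\ \ (k<K),\qquad\gamma_K=\gamma\wedge\frac{\alpha}{4\sx},\qquad
\alpha_0=R,\qquad\tau_k=\alpha_{k-1}+\sx,\qquad\alpha_k=\gamma_k\tau_k .
\end{equation}
Let $\lambda_k=\log(6K)$ for $k<K$, and $\lambda_K=\log6$.

\begin{algorithm}[ht]
\caption{Private trace regression in $K$ rounds}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: $M_0$; the schedule \eqref{eq:schedule}; disjoint groups of $N_k=\lceil Cp^2\lambda_k/(m\eps\gamma_k)^2\rceil$ sites.
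\State \textbf{Initialization}: $H_0\leftarrow0$.
\For{$k=1,\dots,K$}
\State For each of its records, each site in group $k$ draws $\zeta_i\sim\calN(0,1)$ and forms
\[
w_i=(\calP_\TT X_i,\zeta_i),\qquad v_i=\sgn\big(y_i-\ip{X_i}{M_{k-1}}+\tau_k\zeta_i\big)\,w_i/\|w_i\| .
\]
\State Each of these sites publishes one draw from \eqref{eq:mech}.
\State Let $(\bar Y',\bar Y'')\in\TT\times\RR$ be their median of means at confidence $1-e^{-\lambda_k}$.
\State Let $H_k$ be the projection of $H_{k-1}+\tau_k\bar Y'/\bar Y''$ onto $\mathbb B$, and $M_k\leftarrow\Psi(H_k)$.
\EndFor
\State \textbf{Return}: $M_K$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main} we set $\sgn(0)=1$ and skip the update if $\bar Y''=0$. The next theorem is proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{as:chart} holds, that $m\le p$, and that $\alpha\le R$. Algorithm~\ref{alg:main} is a one-pass $(\eps,0)$-DP protocol with $K$ rounds. It is $\alpha$-accurate, and the number of records it uses is at most
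\[
\frac{Cp^2}{m\eps^2}\Big\{\frac{\sx^2}{\alpha^2}+K\log(2K)\Big(\frac R\alpha\Big)^{2/K}\Big\}.
\]
\end{thm}

When $m\eps=O(1)$, one can sample \eqref{eq:mech} by rejection from $\calN(0,I_D)$ in a constant expected number of trials. For any $m\le p$ and $0<\delta\le1/2$, one may instead release $\sum_iv_i$ by the Gaussian mechanism. This gives a polynomial-time $(\eps,\delta)$-DP protocol whose sample size is larger by a factor $O(\log(1/\delta))$.

Solving Theorems~\ref{thm:lower} and~\ref{thm:upper} for $\alpha$ gives the rate \eqref{eq:rate}.

\begin{cor}\label{cor:rate}
Suppose that Assumption~\ref{as:chart} and \eqref{eq:delta} hold, that $p\ge20$, and that $m\le p/2$. Let $\rho=p/(\eps\sqrt{nm})$. The best accuracy $\alpha_K^*$ of a $K$-round $(\eps,\delta)$-DP protocol satisfies
\[
c\min\big\{R,\ \sx\rho+R(c\rho)^K\big\}\le\alpha_K^*\le\min\Big\{R,\ C\sx\rho+R\big(C\rho\sqrt{K\log(2K)}\big)^K\Big\}.
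\]
\end{cor}

\section{Discussion}\label{sec:disc}

Following \citet{zha}, call a protocol \emph{weakly} private if the privacy inequality is required only for neighboring data sets with the same measurement matrices. This notion is also known as label privacy \citep{ch}. Our score attack averages over a fresh measurement matrix, so it does not apply to weak privacy. The conclusion fails as well.

\begin{thm}\label{thm:weak}
Suppose that Assumption~\ref{as:chart} holds and that $\alpha\le R/30$. Put $\ell=\log(R/\alpha)$. For any $m$, there is a one-round, weakly $(\eps,0)$-DP protocol that is $\alpha$-accurate whenever
\[
n\ge\frac{Cp}{\eps^2}\Big\{\frac{\sx^2}{\alpha^2}+\ell\log\ell\Big\}.
\]
\end{thm}

Take $m=K=1$ and $\alpha=\sx$. Protecting only the responses costs $O(p\eps^{-2}\ell\log\ell)$ records. Protecting the measurement matrices too costs $\Theta(p^2\eps^{-2}e^{2\ell})$ records. In this setting, therefore, the explanation proposed by \citet{zha} is correct, and the gap is exponential in the number of digits recovered.

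The signal term also disappears once a site can solve for the parameter on its own.

\begin{thm}\label{thm:large}
Suppose that $r=d_2$, that $m\ge p$, and that $\alpha\le R/30$. Put $\ell=\log(R\sqrt p/\alpha)$. There is a one-round $(\eps,0)$-DP protocol that is $\alpha$-accurate whenever the number of sites satisfies
\[
N\ge\frac{Cp}{\eps^2}\Big\{\frac{p\,\sx^2}{\alpha^2}+\ell\Big\}\log(p\ell).
\]
\end{thm}

Two gaps remain. First, there is no reason to run Algorithm~\ref{alg:main} with $K>\log(R/\alpha)$, but below that value our sample bounds differ by $K\log(2K)$ in general and by $\log(2K)$ for one-pass protocols. Second, suppose that no initialization is available, so that $M_0=0$ and $r<d_2$. The exponent $2/K$ is still exact, by Theorem~\ref{thm:lower} and by Theorem~\ref{thm:upper} applied without the rank constraint. We have not determined the optimal dependence on the dimensions in that case.

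\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the submodel and the prior of Section~\ref{sec:growth}.

\medskip\noindent\emph{Step 1: accuracy forces large Fisher information.}
Put $\widehat\theta=\operatorname{vec}((\widehat M-M_0)V_0)$, so that $\|\widehat\theta-\theta\|\le\|\widehat M-M\|_F$. Hardy's inequality states that, for $p\ge3$, any $\theta_0\in\RR^p$ and any compactly supported Lipschitz $\phi$,
\[
\int\frac{\phi(\theta)^2}{\|\theta-\theta_0\|^2}\,d\theta\le\frac4{(p-2)^2}\int\|\nabla\phi\|^2\,d\theta .
\]
Apply it with $\theta_0=\widehat\theta$ and $\phi^2=\mu(\cdot\mid T_{\le K})$. The regularity of $\phi$ is checked in Appendix~\ref{app:growth}. Averaging over the transcript and using Markov's inequality gives
\[
\frac23\le\PP(\|\widehat\theta-\theta\|\le\alpha)\le\alpha^2\,\EE\|\widehat\theta-\theta\|^{-2}\le\frac{\alpha^2J_K}{(p-2)^2}.
\]
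Since $p\ge7$, we have $(p-2)^2\ge p^2/2$. Hence
\begin{equation}\label{eq:need}
J_K\ge\frac{p^2}{3\alpha^2},\qquad\frac{J_K}{J_0}\ge\frac{R^2}{30\alpha^2}\ge\frac R\alpha\ge30 .
\end{equation}

\noindent\emph{Step 2: the noise term.}
By Lemma~\ref{lem:growth} and \eqref{eq:need},
\[
16\,nm\eps^2/\sx^2\ge J_K-J_0\ge p^2/(6\alpha^2).
\]

\noindent\emph{Step 3: the signal term.}
Let $a=16nm\eps^2/p_m^2$. Lemma~\ref{lem:growth} gives $J_K/J_0\le1+a+\dots+a^K$. By \eqref{eq:need} we must have $a>1/2$. The sum is then at most $(1+a)^K\le(3a)^K$, so
\[
a\ge\frac13\Big(\frac{R^2}{30\alpha^2}\Big)^{1/K}\ge\frac1{90}\Big(\frac R\alpha\Big)^{2/K}.
\]
Together with Step 2, this proves \eqref{eq:lower}.

For a one-pass protocol, $J_K/J_0\le\prod_k(1+an_k/n)\le(1+a/K)^K$. Thus $a\ge K(t-1)$, where $t=(R^2/(30\alpha^2))^{1/K}$. If $K\le\log(R/\alpha)$, then $t\ge e$ by \eqref{eq:need}, and $a\ge Kt/2\ge K(R/\alpha)^{2/K}/60$. \qed

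\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Part 1 reduces accuracy to a condition on the first two moments of the messages. Part 2 verifies this condition and privacy.

\subsection{Part 1}\label{app:refine}

We use the following property of the median of means \citep{minsker}. Given $L$ independent copies of a random vector $Y$ and a number $1\le\lambda\le cL$, the geometric median of $\lceil C\lambda\rceil$ block means is within $C\|Y-\EE Y\|_2\sqrt{\lambda/L}$ of $\EE Y$ with probability at least $1-e^{-\lambda}$.

Let $H=\calP_\TT(M-M_0)$. Condition on the first $k-1$ stages, and suppose that $\|M_{k-1}-M\|_F\le\alpha_{k-1}$. By Lemma~\ref{lem:chart}, $\calP_\TT(M-M_{k-1})=H-H_{k-1}$. For a record used in stage $k$,
\begin{equation}\label{eq:resid}
\frac{y-\ip{X}{M_{k-1}}}{\tau_k}+\zeta=\ip{w}{\beta}+\eta,\qquad\beta=(\beta',1),\qquad\beta'=\frac{H-H_{k-1}}{\tau_k}.
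\end{equation}
Here $w\sim\calN(0,I_D)$ and $\|\beta'\|\le1$. The variable $\eta$ collects $\xi$ and the component of $X$ orthogonal to $\TT$. It is a centered Gaussian, independent of $w$, with variance at most $(\alpha_{k-1}^2+\sx^2)/\tau_k^2\le1$.

Suppose that in this situation the vectors aggregated in stage $k$ are independent copies of a vector $Y$ with
\begin{equation}\label{eq:moments}
\EE Y=\kappa\beta\ \text{ for some }\kappa>0,\qquad\EE\|Y-\EE Y\|^2\le V\kappa^2,
\end{equation}
where $V\ge1$ is known. The value of $\kappa$ need not be known. With $\lceil CV\lambda_k/\gamma_k^2\rceil$ copies, with probability at least $1-e^{-\lambda_k}$ the median of means equals $\kappa(\beta+\Delta)$ for some $\|\Delta\|\le\gamma_k/6$. Writing $\Delta=(\Delta',\Delta'')$, we get
\[
\Big\|\frac{\bar Y'}{\bar Y''}-\beta'\Big\|=\frac{\|\Delta'-\Delta''\beta'\|}{1+\Delta''}\le3\|\Delta\|\le\frac{\gamma_k}2 .
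\]
Projection onto $\mathbb B$ does not increase the distance to $H\in\mathbb B$. So $\|H_k-H\|_F\le\gamma_k\tau_k/2$, and Lemma~\ref{lem:chart} gives $\|M_k-M\|_F\le\alpha_k$.

By induction, $\|M_K-M\|_F\le\alpha_K$ with probability at least $1-\sum_ke^{-\lambda_k}\ge2/3$. Since $\gamma\le1/2$, we have $\alpha_{K-1}\le\gamma^{K-1}R+\sx$, and hence $\alpha_K\le\gamma^KR+2\gamma_K\sx\le\alpha$. The total number of vectors used is at most
\begin{equation}\label{eq:count}
CV\big\{\sx^2/\alpha^2+K\log(2K)(R/\alpha)^{2/K}\big\}.
\end{equation}

\subsection{Part 2}

\noindent\emph{Step 1: privacy.}
Fix the earlier transcript and the dithers. Changing one record changes one $v_i$, and so changes the exponent in \eqref{eq:mech} by at most $\eps/2$. The normalized density changes by a factor of at most $e^\eps$. Averaging over the dithers preserves this bound. Each site speaks once, so the transcript is $(\eps,0)$-DP on all data sets.

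\medskip\noindent\emph{Step 2: the second moment.}
Integration by parts in \eqref{eq:mech} gives
\[
\EE Y=\frac\eps{100}\sum_{i=1}^m\EE\big[\psi'(\ip{Y}{v_i})v_i\big],\qquad
\EE\|Y\|^2=D+\frac\eps{100}\sum_{i=1}^m\EE\big[\psi'(\ip{Y}{v_i})\ip{Y}{v_i}\big].
\]
Since $t\psi'(t)\le25$ and $m\le D$, it follows that $\EE\|Y\|^2\le2D$.

\medskip\noindent\emph{Step 3: the mean.}
By \eqref{eq:resid}, the law of $v_i$ is invariant under orthogonal maps that fix $\beta$. The mechanism commutes with orthogonal maps. Therefore $\EE Y=\kappa\beta$ for some real $\kappa$.

Let $\mathbf e=\beta/\|\beta\|$, $g=\ip{w_i}{\mathbf e}$ and $Q=\|w_i\|^2-g^2$. Using the symmetry of $\eta$, then $\|\beta\|\ge1$, and finally Jensen's inequality,
\begin{equation}\label{eq:signmean}
\EE\ip{v_i}{\mathbf e}=\EE\Big[\frac{|g|}{\sqrt{g^2+Q}}\,\mathbf 1\{|\eta|<\|\beta\||g|\}\Big]
\ge\PP(|g|\ge1)\,\PP(|\eta|<1)\,\EE\frac1{\sqrt{1+Q}}\ge\frac1{5\sqrt D}.
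\end{equation}
Let $\widetilde Y$ be the message obtained when $v_i$ is replaced by an independent copy. It is independent of $v_i$, and $\EE v_iv_i^\top=I_D/D$. By Step 1,
\[
\PP(|\ip{Y}{v_i}|>25)\le e^\eps\,\PP(|\ip{\widetilde Y}{v_i}|>25)\le\frac{e\,\EE\|\widetilde Y\|^2}{625\,D}\le\frac1{100}.
\]
By Cauchy--Schwarz, this event contributes at most $1/(10\sqrt D)$ to $\EE\ip{v_i}{\mathbf e}$. The formula for $\EE Y$ now gives $\ip{\EE Y}{\mathbf e}\ge m\eps/(1000\sqrt D)$.

Since $\|\beta\|\le\sqrt2$, condition \eqref{eq:moments} holds with $V=Cp^2/(m\eps)^2$. Multiplying \eqref{eq:count} by $m$ proves the theorem.

For the Gaussian variant, take $Y=\sum_iv_i+\calN(0,8\eps^{-2}\log(1.25/\delta)I_D)$. Then \eqref{eq:signmean} directly gives \eqref{eq:moments} with $V=Cp^2\log(1/\delta)/(m\eps)^2$. \qed

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:avg}}

For fixed $x$, define the following compactly supported functions of $\theta$:
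\[
\chi_x=\phi\,h(x,\ip{x}{\theta}),\qquad a_x=\phi\,h'(x,\ip{x}{\theta}),\qquad A_x=h(x,\ip{x}{\theta})\,\calP_F\nabla\phi .
\]
Then $\phi\, G=\EE[a_x\,x]$. The product rule gives $\calP_F\nabla\chi_x=A_x+a_x\calP_Fx$. Taking unitary Fourier transforms in $\theta$,
\begin{equation}\label{eq:fourier}
\mathrm i\,\widehat\chi_x(\omega)\,\calP_F\omega=\widehat A_x(\omega)+\widehat a_x(\omega)\,\calP_Fx .
\end{equation}

Fix $\omega$ with $\calP_F\omega\ne0$, which excludes only a null set, and let $\mathbf e=\calP_F\omega/\|\calP_F\omega\|$. Let $x_\perp=\calP_Fx-\ip{x}{\mathbf e}\mathbf e$ and $Q=\|x_\perp\|^2$. The variable $Q$ is chi-square with $\nu-1$ degrees of freedom. Multiplying \eqref{eq:fourier} by $x_\perp^\top$ removes the left side. Since $A_x$ takes values in $F$, we obtain
\[
\widehat a_x=-\frac{x^\top\widehat A_x-\ip{x}{\mathbf e}\,\mathbf e^\top\widehat A_x}{Q}.
\]
Therefore
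\begin{equation}\label{eq:twoterms}
\widehat{\phi\, G}(\omega)=-\EE\Big[(x^\top\widehat A_x)\,\frac xQ\Big]+\EE\Big[(\mathbf e^\top\widehat A_x)\,\frac{\ip{x}{\mathbf e}\,x}Q\Big].
\end{equation}

We claim that
\begin{equation}\label{eq:matrices}
\Big\|\EE\frac{xx^\top}{Q^2}\Big\|\le\frac1{(\nu-5)^2},\qquad
\Big\|\EE\frac{\ip{x}{\mathbf e}^2xx^\top}{Q^2}\Big\|\le\frac3{(\nu-5)^2}.
\end{equation}
Use an orthonormal basis adapted to $F\cap\mathbf e^\perp$, $\mathbf e$ and $F^\perp$. Both matrices are diagonal by sign symmetry. The entries of the first equal
\[
\frac{\EE Q^{-1}}{\nu-1}=\frac1{(\nu-1)(\nu-3)}\ \text{ on }F\cap\mathbf e^\perp,\qquad
\EE Q^{-2}=\frac1{(\nu-3)(\nu-5)}\ \text{ elsewhere}.
\]
The second has the same entries, except that the one in direction $\mathbf e$ is multiplied by $3$. This proves \eqref{eq:matrices}.

For a complex random variable $f$ and a real random vector $Y$, Cauchy--Schwarz gives $\|\EE fY\|^2\le\|\EE YY^\top\|\,\EE|f|^2$. Applying this to both terms of \eqref{eq:twoterms},
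\[
(\nu-5)\,\|\widehat{\phi\, G}(\omega)\|\le\big(\EE|x^\top\widehat A_x(\omega)|^2\big)^{1/2}+\sqrt3\,\big(\EE\|\widehat A_x(\omega)\|^2\big)^{1/2}.
\]
By Plancherel's theorem and $|h|\le b$,
\[
\int\EE|x^\top\widehat A_x|^2\,d\omega\le b^2\int\EE\ip{x}{\calP_F\nabla\phi}^2\,d\theta=b^2\|\calP_F\nabla\phi\|_{L^2}^2 .
\]
In the same way, $\int\EE\|\widehat A_x\|^2d\omega\le b^2\|\calP_F\nabla\phi\|_{L^2}^2$. The triangle inequality in $L^2$ and $1+\sqrt3\le3$ finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

\noindent\emph{Step 1: decomposition over sites.}
Let $f_\theta(Z)$ be the density of one site's data, relative to the law of the designs times Lebesgue measure. Let $q_{jk}(Z)$ be the product of the conditional densities of $T_{1j},\dots,T_{kj}$, evaluated at the realized transcript and at hypothetical local data $Z$. The function $q_{jk}$ is determined by $(T_{\le k-1},T_{kj})$. The joint density of $(\theta,Z_1,\dots,Z_N,T_{\le k})$ is
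\begin{equation}\label{eq:factor}
\mu(\theta)\prod_{j=1}^Nf_\theta(Z_j)\,q_{jk}(Z_j).
\end{equation}
Put $g_{jk}(\theta)=\int f_\theta\,q_{jk}$ and $s_{jk}=\nabla\log g_{jk}(\theta)$, with $g_{j0}=1$.

Since $\sx>0$, the density $f_\theta$ is positive and $\sup_{\|\theta\|\le2R}(f_\theta+\|\nabla f_\theta\|)$ is integrable. By Fubini's theorem and dominated convergence, each $g_{jk}$ is almost surely positive and continuously differentiable near the support of $\mu$. As $\sqrt\mu$ is Lipschitz, all the posterior densities we use have compactly supported Lipschitz square roots.

Let $S_j=\sum_{z_i\in Z_j}S(z_i)$. By \eqref{eq:factor}, the sets $Z_j$ are independent given $(\theta,T_{\le k})$, and $s_{jk}=\EE[S_j\mid\theta,T_{\le k}]$. Hence $\EE\ip{s_{jk}}{s_{lk}}=\EE\ip{S_j}{S_l}=0$ for $j\ne l$. Also $\EE[s_{jk}\mid\theta]=0$. The posterior score is $\nabla\log\mu+\sum_js_{jk}$, so
\begin{equation}\label{eq:sum}
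J_k=J_0+\sum_{j=1}^N\|s_{jk}\|_2^2 .
\end{equation}

\noindent\emph{Step 2: replacing one record.}
Fix $j$ and $k$. Write $\calT=(T_{\le k-1},T_{kj})$ and $s=s_{jk}=s(\theta,\calT)$. Then
\begin{equation}\label{eq:attack}
\|s\|_2^2=\sum_{z_i\in Z_j}\EE\ip{s}{S(z_i)}.
\end{equation}
Fix $z_i\in Z_j$. Let $z$ be a fresh record, independent of everything else given $\theta$. Let $Z_j'$ and $\calT'$ be the local data and the partial transcript when $z$ replaces $z_i$. By exchangeability,
\[
\EE\ip{s(\theta,\calT)}{S(z_i)}=\EE\ip{s(\theta,\calT')}{S(z)}.
\]

Condition on $\theta$, on all records and on $z$. Let $P$ and $P'$ be the densities of $\calT$ and $\calT'$. The factors belonging to the other sites cancel, so $P'/P=q_{jk}(Z_j')/q_{jk}(Z_j)$. Let $1+u$ be this ratio clipped to $[e^{-\eps},e^\eps]$. Then $|u|\le2\eps$, and $u=u(W,z)$ depends only on $z$ and on
\[
W=(\calT,Z_j).
\]
Moreover,
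\[
P'=(1+u)P+(P'-e^\eps P)_+-(e^{-\eps}P-P')_+ .
\]
By privacy, each of the last two terms has mass at most $\delta$. They are bounded by $P'$ and by $P$, respectively. By Cauchy--Schwarz, their integrals against $\ip{s(\theta,\cdot)}{S(z)}$ are at most
\[
\sqrt\delta\,\|S(z)\|\Big(\int\|s\|^2P'\Big)^{1/2}\qquad\text{and}\qquad\sqrt\delta\,\|S(z)\|\Big(\int\|s\|^2P\Big)^{1/2}
\]
in absolute value.

Now remove the conditioning and apply Cauchy--Schwarz again. The pairs $(\theta,\calT)$ and $(\theta,\calT')$ have the same law, $\|S(z)\|_2=\sqrt p/\sx$, and $\EE\ip{s(\theta,\calT)}{S(z)}=0$. We obtain
\begin{equation}\label{eq:swap}
\EE\ip{s}{S(z_i)}\le\|s\|_2\Big(\|G_W(\theta)\|_2+\frac{2\sqrt{\delta p}}{\sx}\Big),\qquad G_W(\theta)=\EE[u(W,z)S(z)\mid\theta,W].
\end{equation}

\noindent\emph{Step 3: averaging over the fresh record.}
For every unit vector $v$, we have $|\ip{G_W}{v}|\le2\eps\,\EE|\xi\ip{x}{v}|/\sx^2\le2\eps/\sx$. Thus
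\begin{equation}\label{eq:G1}
\|G_W(\theta)\|_2\le2\eps/\sx .
\end{equation}
For the second bound, hold $W$ fixed and define
\[
h(x,t)=\EE\big[u\big(W,(X,\ip{X}{M_0}+t+\xi)\big)\ \big|\ \operatorname{vec}(XV_0)=x\big].
\]
This is a Gaussian convolution in $t$ of a function bounded by $2\eps$. So it satisfies the hypotheses of Lemma~\ref{lem:avg} with $b=2\eps$. Differentiating the Gaussian density shows that $G_W(\theta)=\EE[h'(x,\ip{x}{\theta})x]$.

The variable $W$ contains no round-$k$ message from any other site. The posterior density of $\theta$ given $W$ is therefore
\[
\phi_W(\theta)^2\ \propto\ \mu(\theta)\,f_\theta(Z_j)\prod_{l\ne j}g_{l,k-1}(\theta).
\]
Let $F$ be the orthogonal complement of the $m$ vectors $x$ held by site $j$. It is determined by $W$, and $\dim F-5\ge p_m$. Since $\nabla\log f_\theta(Z_j)=S_j$ is orthogonal to $F$,
\[
2\,\calP_F\nabla\log\phi_W=\calP_F\Big(\nabla\log\mu+\sum_{l\ne j}s_{l,k-1}\Big).
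\]
By the orthogonality in Step 1, $4\,\EE\|\calP_F\nabla\phi_W\|_{L^2}^2\le J_{k-1}$. Apply Lemma~\ref{lem:avg} for each value of $W$ and average. This gives
\begin{equation}\label{eq:G2}
\|G_W(\theta)\|_2=\big(\EE\|\phi_WG_W\|_{L^2}^2\big)^{1/2}\le3\eps\sqrt{J_{k-1}}/p_m .
\end{equation}

\noindent\emph{Step 4: summation.}
We have $1/R=\sqrt{J_0}/(\pi p)$ and $J_0\le J_{k-1}$. So \eqref{eq:delta} implies
\[
\frac{2\sqrt{\delta p}}{\sx}\le\min\Big\{\frac{2\eps}{\sx},\frac{2\eps}R\Big\}\le\min\Big\{\frac{2\eps}{\sx},\frac{\eps\sqrt{J_{k-1}}}{p_m}\Big\}.
\]
Insert this bound, \eqref{eq:G1} and \eqref{eq:G2} into \eqref{eq:swap}, and sum the $m$ terms of \eqref{eq:attack}. Since $\|s\|_2$ is finite,
\[
\|s_{jk}\|_2\le4m\eps\min\big\{1/\sx,\ \sqrt{J_{k-1}}/p_m\big\}.
\]
With \eqref{eq:sum} and $n=Nm$, this proves \eqref{eq:growth}.

In a one-pass protocol, $s_{jk}$ is zero before site $j$ speaks and does not change afterwards. Hence $J_k-J_{k-1}$ is the sum of $\|s_{jk}\|_2^2$ over the $n_k/m$ sites of group $k$. This proves the second claim. \qed

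\medskip
To verify Remark~\ref{rem:design}, draw $z$ from the law of the record it replaces. Gaussianity of the design was used only for second moments and for \eqref{eq:matrices}. Under the stated conditions, the second moments are bounded in terms of $C_0$. For unit $v$, H\"older's inequality gives
\[
\EE\frac{\ip{x}{v}^2\ip{x}{\mathbf e}^2}{Q^2}\le\big(\EE\ip{x}{v}^8\big)^{1/4}\big(\EE\ip{x}{\mathbf e}^8\big)^{1/4}\big(\EE Q^{-4}\big)^{1/2}\le\frac{C_0}{p^2}.
\]
The first matrix in \eqref{eq:matrices} is bounded in the same way. So Lemmas~\ref{lem:avg} and~\ref{lem:growth} hold, for the subspaces we use, with constants depending on $C_0$.

\subsection{Proof of Lemma~\ref{lem:chart}}

The case $r=d_2$ is immediate, as is the identity $\calP_\TT(\Psi(H)-M_0)=H$. Otherwise, put $\Gamma=(\Sigma+A_1)^{-1}$. On $\mathbb B$ we have $\|\Gamma\|\le1/R$, so $\|A_3\Gamma\|\le1$ and $\|\Gamma A_2\|\le1$. The differential of the lower right block of $\Psi$ is
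\[
(dA_3)\Gamma A_2-A_3\Gamma(dA_1)\Gamma A_2+A_3\Gamma(dA_2).
\]
Its Frobenius norm is at most $\sqrt3\,\|dH\|_F$. Thus $\|d\Psi\|_F\le2\|dH\|_F$ on the convex set $\mathbb B$.

If $M\in\MM$, then $\calP_\TT(M-M_0)\in\mathbb B$, and the upper left block of $M$ is invertible. Since $M$ has rank at most $r$, the Schur complement of that block vanishes. This is the identity $M=\Psi(\calP_\TT(M-M_0))$. \qed

\section{Weak differential privacy and large sites}\label{app:weak}

Both protocols report a number modulo a scale and decode from coarse to fine scales. This idea appears in universal quantization \citep{bouf} and in one-round locally private Gaussian estimation \citep{jkmw}.

The \emph{phase report} of $t\in\RR$ is a pair $(U,B)$, where $U$ is uniform on $[0,2\pi]$ and $B\in\{-1,1\}$ satisfies
\[
\EE[B\mid U]=\tanh(\eps/2)\cos(t+U).
\]
For any two values of $t$, the likelihood ratio is at most $(1+\tanh(\eps/2))/(1-\tanh(\eps/2))=e^\eps$. Averaging over $U$ gives
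\begin{equation}\label{eq:phase}
\EE\big[Be^{-\mathrm iU}\big]=\tfrac12\tanh(\eps/2)\,e^{\mathrm it}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:weak}}

Use the schedule \eqref{eq:schedule} with $K=\lceil\ell\rceil$, and assign each record to one stage. The scales $\tau_k$ are fixed in advance. For a record in stage $k$, its site publishes $X_i$ and a phase report $(U_i,B_i)$ of $y_i/\tau_k$. All messages are sent in one round, and the protocol is weakly $(\eps,0)$-DP.

The analyst then carries out the stages without further communication. Having computed $M_{k-1}$, the analyst draws the dithers $\zeta_i$, forms $w_i=(\calP_\TT X_i,\zeta_i)$, and sets
\[
Y_i=B_i\sin\big(\zeta_i-\ip{X_i}{M_{k-1}}/\tau_k-U_i\big)\,w_i .
\]
By \eqref{eq:phase}, \eqref{eq:resid} and Gaussian integration by parts,
\[
\EE Y_i=\tfrac12\tanh(\eps/2)\,\EE\big[\sin(\ip{w}{\beta}+\eta)\,w\big]=\tfrac12\tanh(\eps/2)\,e^{-(\|\beta\|^2+\operatorname{Var}\eta)/2}\,\beta .
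\]
Also $\EE\|Y_i\|^2\le D$. Hence \eqref{eq:moments} holds with $V=Cp/\eps^2$. Since $(R/\alpha)^{2/K}\le e^2$, the theorem follows from Appendix~\ref{app:refine} and \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

Write $\theta=\operatorname{vec}(M-M_0)\in\RR^p$. Each site solves its first $p$ equations exactly. It obtains $\widetilde\theta=\theta+\mathbf X^{-1}\boldsymbol\xi$, where $\mathbf X$ is a $p\times p$ standard Gaussian matrix. Let $\mathbf c_l$ be column $l$ of $\mathbf X$, and let $\mathbf n$ be a unit normal to the other columns. Then
\[
\widetilde\theta_l-\theta_l=\ip{\mathbf n}{\boldsymbol\xi}/\ip{\mathbf n}{\mathbf c_l},
\]
which is $\sx$ times a standard Cauchy variable.

Use the schedule \eqref{eq:schedule} with target accuracy $\alpha/\sqrt p$ and $K=\lceil\ell\rceil$. To each pair $(l,k)$, assign $\lceil C\eps^{-2}\gamma_k^{-2}\log(pK)\rceil$ sites. Each of them publishes a phase report of $\widetilde\theta_l/\tau_k$. This takes one round and is $(\eps,0)$-DP. By \eqref{eq:phase},
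\[
\EE\big[Be^{-\mathrm iU}\big]=\tfrac12\tanh(\eps/2)\,e^{-\sx/\tau_k}\,e^{\mathrm i\theta_l/\tau_k}.
\]
Since $\tau_k\ge\sx$, this number has modulus at least $c\eps$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the arguments of the sample means determine every $\theta_l/\tau_k$ modulo $2\pi$ to within $\gamma_k$.

Suppose that $\theta_l$ is known to within $\alpha_{k-1}\le\tau_k$, as it is for $k=1$. Stage $k$ supplies candidates spaced $2\pi\tau_k$ apart, one of which is within $\gamma_k\tau_k=\alpha_k$ of $\theta_l$. That candidate is within $3\tau_k/2$ of the previous estimate, so it is the nearest one. After $K$ stages, every coordinate is known to within $\alpha/\sqrt p$. Finally, $\sum_k\gamma_k^{-2}\le C(\ell+p\sx^2/\alpha^2)$, which gives the stated number of sites. \qed

\end{document}
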